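# Uphill with Exact Function Values: A Batch Size Threshold for Normalized Randomized Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xia, Lin and Deng normalize the two-point gradient estimator in order to minimize nonsmooth nonconvex functions with growing subgradients. Their method, RS-NGF, reaches a $(\delta,\epsilon)$-Goldstein stationary point using batches of order $d\epsilon^{-2}$. Let $L$ be the local subgradient bound. We show that, for small stepsizes and in dimension at least polylogarithmic in $L/\epsilon$, the batch size can be reduced to $L/\epsilon$ and no further, up to logarithmic factors.

For every large $L/\epsilon$ we construct a coercive $L$-Lipschitz function on which RS-NGF with smaller batches, with high probability, never visits a stationary point. With non-summable stepsizes it drives the objective to $+\infty$, although all function values are exact. The same function defeats a general class of bounded step rules, including clipping, and a square-root version of the bound holds in every dimension $d\ge4$. Conversely, under the subgradient growth condition and level-boundedness, batches of size $\tilde O(L/\epsilon)$ suffice. They improve the sample complexity of RS-NGF from $\tilde O(d^{3/2}\delta^{-1}\epsilon^{-4})$ to $\tilde O(d\delta^{-1}\epsilon^{-4})$.

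## 1 Introduction

We study zeroth-order methods for the problem
$$\min_{x\in\mathbb R^d} f(x),\tag{1.1}$$
where $f$ is locally Lipschitz, has a finite infimum $f^\star$, and is available through exact function values. Randomized smoothing replaces $f$ by its average $f_\delta$ over balls of radius $\delta$. It estimates $\nabla f_\delta(x)$ by
$$g=\frac1B\sum_{i=1}^B a_f(x,u_i)\,u_i,\qquad a_f(x,u)=\frac{\sqrt d}{2\delta}\Big[f\Big(x+\frac{\delta u}{\sqrt d}\Big)-f\Big(x-\frac{\delta u}{\sqrt d}\Big)\Big],\tag{1.2}$$
where the $u_i$ are independent and uniform on the sphere of radius $\sqrt d$.

Xia, Lin and Deng (2025) analyze three methods built on (1.2) when the subgradients of $f$ may be unbounded. RS-GF steps along $-g$ with $B=1$. RS-NGF uses the normalized update
$$x_{t+1}=x_t-\eta_t\,g/\|g\|,\tag{1.3}$$
and RS-NVRGF normalizes a variance-reduced estimator. Their sample complexity bounds are $\tilde O(d^{5/2}\delta^{-1}\epsilon^{-4})$, $\tilde O(d^{3/2}\delta^{-1}\epsilon^{-4})$ and $\tilde O(d^{3/2}\delta^{-1}\epsilon^{-3})$, respectively. They close by asking for a method that does not need to know how the subgradients grow.

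Normalization looks like a natural route to such a method, because the length of the step (1.3) does not depend on the size of the subgradients. However, the guarantee for RS-NGF uses batches of order $d\epsilon^{-2}$, computed from the growth functions, while its experiments use batches between 2 and 256. The standard counterexamples to small-batch normalization do not explain this gap. They choose the gradient noise adversarially, whereas the only randomness in (1.2) is a uniform direction.

We therefore ask: *How small can the batch be when the function values are exact, and must it depend on the subgradient bound?* Our answer has two parts.

First, we construct a function whose central differences are misleading. Suppose that $L/\epsilon$ is large and $d\ge\log_2(L/\epsilon)$. Throughout an unbounded region, in all but an $\tilde O(\epsilon/L)$ fraction of directions, the central differences of an $L$-Lipschitz function $f$ imitate the gradient of a convex function $h$. Yet $f\to+\infty$ as $h\to-\infty$. For a general class of step rules with small stepsizes, we deduce that the batch size times the dynamic range of the step must be $\tilde\Omega(L/\epsilon)$. In particular, RS-NGF needs batches of size $\tilde\Omega(L/\epsilon)$, and clipped RS-GF needs a clipping level of $\tilde\Omega(L)$.

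Second, we show that this batch size is enough when $d$ is at least polylogarithmic. At $B=\tilde O(L/\epsilon)$, the error of $g$ can still exceed $\|\nabla f_\delta\|$ by a factor of about $\sqrt{dL/\epsilon}$. Nevertheless, the mean of $g/\|g\|$ is aligned with $\nabla f_\delta$. This reduces the batch size of RS-NGF by a factor of about $d/\epsilon$, and its sample complexity by a factor of about $\sqrt d$.

### 1.1 Related works

**Randomized smoothing.** For globally Lipschitz functions, Lin et al. (2022), Chen et al. (2023) and Kornowski and Shamir (2024) obtained the rates $d^{3/2}\delta^{-1}\epsilon^{-4}$, $d^{3/2}\delta^{-1}\epsilon^{-3}$ and $d\delta^{-1}\epsilon^{-3}$. The last method accumulates information over many steps. It lies outside our class of rules, and its rate is better than the one we prove for RS-NGF. Our saving of $\sqrt d$ uses the idea that random directions see the trace of the Hessian rather than its norm (Malladi et al., 2023; Yue et al., 2023).

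**Normalization and clipping.** The closest earlier result is due to Hazan et al. (2015). They give a distribution of convex losses on which normalized SGD fails with batch size $0.2/\epsilon$, and they prove convergence with batches of order $\epsilon^{-2}$. Their mechanism, a rare large gradient that normalization discounts, is also ours. The new difficulty is to produce such rare events along an infinite trajectory from one deterministic function. Koloskova et al. (2023) prove lower bounds on the bias of clipping under adversarial noise. Hübler et al. (2024) analyze normalized SGD with large batches, and Cutkosky and Mehta (2020) replace large batches by momentum.

**Other related works.** Zhang et al. (2026) and Xia and Yuan (2026) prove oracle lower bounds of order $d\delta^{-1}\epsilon^{-3}$ for stochastic function values, under restrictions on the domain or the initial gap. The latter also give a weaker bound for exact values. Kornowski (2026) treats exact first-order oracles, for which Padmanabhan et al. (2026) give a parameter-free method. These works count total queries, whereas we study the batch size below which a method diverges.

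### 1.2 Organization

Section 2 constructs the hard function, and Section 3 studies the normalized estimator. Section 4 derives the divergence and convergence theorems. Section 5 lists open questions. All proofs are in the appendices.

### 1.3 Notation and preliminaries

We write $\hat v=v/\|v\|$, with $\hat 0=0$. The vector $u$ is always uniform on $\sqrt d\,\mathbb S^{d-1}$, and $d\ge4$. The letters $c,C$ denote positive absolute constants that may change from line to line, while $c_\theta,C_\theta$ depend only on $\theta$.

The set $\partial_\delta f(x)$ is the convex hull of the Clarke subgradients of $f$ on the ball $\mathbb B_\delta(x)$. A point $x$ is *$(\delta,\epsilon)$-stationary* if $\partial_\delta f(x)$ contains a vector of norm at most $\epsilon$. We have $\mathbb E g=\nabla f_\delta(x)\in\partial_\delta f(x)$. If $f$ is $L$-Lipschitz, then $\nabla f_\delta$ is $(C\sqrt dL/\delta)$-Lipschitz (Lin et al., 2022).

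Following Xia et al. (2025), $f$ has *$(\alpha,\beta)$ subgradient growth* if its subgradients at $x$ have norm at most $\alpha(x)$ and $|\alpha(x)-\alpha(y)|\le\beta(x,\|x-y\|)$. Here $\alpha$ and $\beta$ are continuous, and $\beta$ is nondecreasing in its second argument. *Level-boundedness* means that all sublevel sets of $f_\delta$ are bounded. A coercive $L$-Lipschitz function satisfies both conditions, with $\alpha\equiv L$ and $\beta\equiv0$.

Multiplying lengths and function values by $\sqrt d/\delta$ leaves subgradients and (1.2) unchanged. **In the construction and in all proofs we therefore take $\delta=\sqrt d$**, so that
$$a_f(x,u)=\tfrac12\big[f(x+u)-f(x-u)\big].$$
All results are stated for general $\delta$.

## 2 A function with misleading central differences

A central difference does not see the part of $f$ that is even about its center. We use this blind spot to raise the function on one small symmetric set at a time.

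Fix $\theta\in(0,1]$ and define
$$Q=\begin{cases}L/\epsilon,& d\ge\log_2(L/\epsilon),\\ \sqrt{L/\epsilon},&4\le d<\log_2(L/\epsilon).\end{cases}\tag{2.1}$$
For an integer $J\ge4$, let $n=2^{J-1}$. We cover $\mathbb R^k$ by closed cells $A_1,\dots,A_n$ with $A_j=-A_j$, and we fix a slope $\lambda$.

- In the first case of (2.1), take $k=\lambda=J$. Each cell is the union of two opposite orthants.
- In the second case, take $k=2$ and $\lambda=n$. Each cell is the union of two opposite sectors of angle $\pi/n$.

Put $\phi_j(z)=(1-\lambda\operatorname{dist}(z,A_j))_+$. Let $\Phi(0,z)=0$ and $\Phi(j,z)=\max_{i\le j}\phi_i(z)$ for $1\le j\le n$, so that $\Phi(n,\cdot)\equiv1$. Extend $\Phi$ by $\Phi(j+n,z)=\Phi(j,z)+1$, and interpolate linearly between integers. The resulting *staircase* $\Phi(y,z)$ is even and $\lambda$-Lipschitz in $z$, and $1$-Lipschitz in $y$. With cell indices read modulo $n$, it satisfies
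$$|\Phi(y,z)-y/n|\le1,\qquad 0\le\Phi(j,z)-\Phi(j-1,z)\le\phi_j(z).\tag{2.2}$$

Set
$$\rho=3\sqrt J,\quad \ell=\frac{16\rho\epsilon}{\theta},\quad H=2n\ell,\quad \kappa=\frac{8\lambda H}{\theta},\quad R=\frac{4\rho^2}{\theta},$$
and choose $J$ maximal subject to $\kappa R\le L/8$. Let $P$ be the Huber function, equal to $\kappa\|z\|^2/2$ for $\|z\|\le R$ and to $\kappa R(\|z\|-R/2)$ otherwise. Write $(s,y,z)\in\mathbb R\times\mathbb R\times\mathbb R^k$ for the first $k+2$ coordinates of $x$, and define
$$\begin{aligned}
F(x)&=2\epsilon s-\ell y+P(z)+H\Phi(y,z),\\
f(x)&=\max\{F(x),-L\delta/2\}+\frac{\epsilon\|x\|}{2\sqrt d},\\
h(x)&=-2\epsilon s-\ell y+P(z).
\end{aligned}\tag{2.3}$$

Near $z=0$, a typical pair of queries misses the few cells that are currently rising. It therefore reports the slope $-\ell$ in $y$. Over a full period, however, every cell rises by $H$, and the true slope is $+\ell$. The term $P$ holds the iterates near $z=0$, and the term $2\epsilon s$ rules out stationary points.

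**Proposition 1.** *Let $L/\epsilon\ge C_\theta$. Then $f$ is coercive and $L$-Lipschitz, and $f_\delta(0)-f^\star<L\delta$. The function $h$ is convex and differentiable, with $h(0)=0$ and $8\epsilon\le\|\nabla h\|\le L$. At every $x$ with $h(x)\le L\delta/4$, the following hold.*

1. *The point $x$ is not $(2\delta,\epsilon)$-stationary for $f$, and $f(x)\ge-h(x)-L\delta/4$.*
2. *With probability at least $1-C_\theta Q^{-1}\log^3(L/\epsilon)$,*
$$|a_f(x,u)-\langle\nabla h(x),u\rangle|\le\theta\|\nabla h(x)\|.$$

## 3 The normalized estimator

Let $\mu=\mathbb Eg$. The analysis of Xia et al. rests on the inequality $\langle\mu,\hat g\rangle\ge\|\mu\|-2\|g-\mu\|$, which is useful only when $g$ is accurate. The next proposition describes $\hat g$ at much smaller batch sizes. It applies to $a=a_f(x,\cdot)$ whenever $f$ is $L$-Lipschitz on $\mathbb B_\delta(x)$.

**Proposition 2.** *Let $a$ be an odd $L$-Lipschitz function on $\sqrt d\,\mathbb S^{d-1}$. Put $g=B^{-1}\sum_{i\le B}a(u_i)u_i$, $\mu=\mathbb Eg$ and $m=\|\mu\|$. Suppose that*
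$$\min\{d,\;Bm/L\}\ge C\log^3(Bd).$$
*Then there is a number $\gamma\ge c\min\{1/m,\ \sqrt{B/d}/L\}$ with the following properties.*

1. *$\|\mathbb E\hat g-\gamma\mu\|\le\gamma m/2$.*
2. *The vector $\hat g$ can be coupled with a uniform unit vector $w$ so that*
$$\mathbb E\|\hat g-w\|\le C\Big(\gamma m+\frac{\log^{3/2}(Bd)}{\sqrt d}\Big).$$

**Remark 1.** A single sample $a(u)u$ can have typical norm $\sqrt dL$, but its component in a fixed direction is $\tilde O(L)$. Part 1 shows that only the second quantity limits the batch size. Part 2 lets us replace the worst-case curvature $\sqrt dL/\delta$ of $f_\delta$ by its average over directions, which is at most $L/\delta$.

## 4 Algorithms: divergence and convergence analysis

### 4.1 Bounded step rules

**Definition 1.** A *$(B,K,\theta)$-rule* is a measurable, possibly randomized map from $(u_1,\dots,u_B,a_1,\dots,a_B)$ to a vector $\Psi\in\mathbb R^d$. It must satisfy the following two conditions whenever the $u_i$ are independent copies of $u$ and the $a_i$ are measurable functions of them.

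- **(R1)** $\mathbb E\exp(\langle e,\Psi\rangle^2/K^2)\le2$ for every unit vector $e$.
- **(R2)** If a fixed vector $v$ satisfies $\|v\|\ge\epsilon$ and $|a_i-\langle v,u_i\rangle|\le\theta\|v\|$ for all $i$, then $\mathbb E\langle\hat v,\Psi\rangle\ge1$.

Condition (R2) asks for progress on nearly linear data and fixes the scale of $\Psi$. The *dynamic range* $K$ then measures how much more strongly the rule can react to unusual data. The two conditions force $K\ge1$.

**Theorem 1.** *Let $d\ge4$ and $L/\epsilon\ge C_\theta$, and let $f$ be the function of Proposition 1. Starting from $x_1=0$, iterate $x_{t+1}=x_t-\eta_t\Psi_t$. Here $\Psi_t$ is a $(B_t,K_t,\theta)$-rule applied to fresh directions $u_i$ and the values $a_f(x_t,u_i)$. The rule and the stepsize may depend on the past and on $f$. Suppose that*
$$B_tK_t\le\frac{c_\theta Q}{\log^{7/2}(L/\epsilon)},\qquad 0\le\eta_t\le\frac{\delta\epsilon}{K_t^2L\sqrt d}.$$
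*Then, with probability at least $1-100\epsilon/L$, no iterate is $(2\delta,\epsilon)$-stationary, and*
$$f(x_{t+1})\ge\epsilon\sum_{i\le t}\eta_i-L\delta\qquad\text{for all }t.$$

### 4.2 The RS-NGF, RS-NVRGF and clipped RS-GF methods

An epoch of RS-NVRGF consists of $q$ normalized steps. The first uses the estimator (1.2) with batch size $B$. Each later step adds a correction to the running estimator. This correction is the difference of (1.2) at the last two iterates, computed from $b$ fresh common directions.

By *clipped RS-GF* we mean the update $x_{t+1}=x_t-\eta_t\operatorname{clip}_\tau(a_f(x_t,u))\,u$, where $\operatorname{clip}_\tau$ is the projection onto $[-\tau,\tau]$.

**Corollary 1.** *Let $d\ge4$ and $L/\epsilon\ge C$, and put $B_*=cQ/\log^{7/2}(L/\epsilon)$. There is a coercive $L$-Lipschitz function $f$ with $f_\delta(0)-f^\star<L\delta$ and the following property. Start any of these methods at $0$, with $\sum_t\eta_t=\infty$:*

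1. *RS-NGF with $B_t\le B_*$ and $\eta_t\le c\,\delta\epsilon/(L\sqrt{\min\{B_t,d\}})$, both possibly depending on the past;*
2. *RS-NVRGF with $qb\le B\le B_*$ and a constant stepsize $\eta\le c\,\delta\epsilon/(qLd)$;*
3. *clipped RS-GF with $\epsilon\le\tau\le\epsilon B_*$ and $\eta_t\le c\,\delta\epsilon^2/(\tau^2L\sqrt d)$.*

*Then, with probability at least $1-100\epsilon/L$, no iterate is $(\delta,\epsilon)$-stationary and $f(x_t)\to+\infty$.*

**Remark 2.** For accuracy $\epsilon$ and horizon $T$, Theorem 2 of Xia et al. prescribes a stepsize of order at most $\delta\epsilon/(L\sqrt d\log^2T)$. This lies in the range of part 1 when $L/\epsilon$ is large. The range in part 2 is smaller than the stepsize they prescribe for RS-NVRGF. Part 3 is sharp up to logarithms when $Q=L/\epsilon$: by Lemma 1(c) in Appendix A, clipping at level $CL\sqrt{\log(2T/p)}$ is inactive for $T$ steps with probability $1-p$.

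If the subgradient bound tends to infinity, however slowly, then no fixed batch size is safe.

**Corollary 2.** *Let $d\ge4$, and let $\alpha\ge\epsilon$ satisfy $\alpha(x)\to\infty$ as $\|x\|\to\infty$. For every $B$ there are a coercive $f$ with subgradient norms bounded by $\alpha$, a starting point, and $\eta_0>0$ with the following property. With probability at least $0.99$, RS-NGF with batches at most $B$ and non-summable stepsizes at most $\eta_0$ never visits a $(\delta,\epsilon)$-stationary point, and $f(x_t)\to+\infty$.*

### 4.3 The RS-NGF method above the threshold

**Theorem 2.** *Assume $(\alpha,\beta)$ subgradient growth and level-boundedness, and let $\Delta>f_\delta(x_1)-f^\star$. Put*
$$L(x)=\max\{\epsilon,\ \alpha(x)+\beta(x,2\delta)\},\qquad \mathcal L=\{f_\delta\le f^\star+2\Delta\},\qquad \bar L=\max_{\mathcal L}L(x).$$
*Let the batch size function $B(\cdot)$ satisfy*
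$$\min\{d,\;B(x)\epsilon/L(x)\}\ge C\log^3(B(x)d)\qquad\text{on }\mathcal L.\tag{4.1}$$
*Run RS-NGF with $B_t=B(x_t)$ and $\eta_t=c_0\delta d^{-1/2}(\epsilon/L(x_t))^{3/2}$, where $c_0$ is a small absolute constant. Then, with probability at least $1-e^{-\Delta/(\delta\epsilon)}$, some iterate with*
$$t\le1+C\,\frac{d\Delta\bar L^2}{\delta\epsilon^3}$$
*satisfies $\|\nabla f_\delta(x_t)\|\le\epsilon$, and is therefore $(\delta,\epsilon)$-stationary.*

**Remark 3.** Suppose that $d\ge C'\log^3(d\bar L/\epsilon)$ for a large absolute constant $C'$. Then (4.1) holds for
$$B(x)=\Big\lceil C'\,\frac{L(x)}{\epsilon}\log^3\frac{dL(x)}{\epsilon}\Big\rceil.$$
If $\Delta\ge\delta\epsilon\log(2/p)$, the method succeeds with probability at least $1-p$ after $\tilde O(d\Delta\bar L^3\delta^{-1}\epsilon^{-4})$ evaluations. As in Xia et al., the guarantee concerns the best iterate.

**Remark 4.** For large $L/\epsilon$, the stepsize of Theorem 2 is admissible in Corollary 1. In the dimensions of Remark 3, the two results thus apply to the same function and the same stepsize. A polylogarithmic change in the batch size separates divergence from convergence.

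## 5 Conclusion and future work

For small stepsizes and at least polylogarithmic dimension, the worst-case batch size needed by RS-NGF is $\tilde\Theta(L/\epsilon)$. Normalization removes the subgradient bound from the length of the step, but the bound reappears in the batch size. A parameter-free version of RS-NGF with small steps must therefore allow unbounded batches.

Our lower bound does not cover large stepsizes or momentum, and it does not apply to arbitrary zeroth-order algorithms. The exact logarithmic factors remain open. So does the correct exponent in fixed dimension, where we prove only $\tilde\Omega(\sqrt{L/\epsilon})$.

## A Technical lemmas

**Lemma 1.** *Let $u_{[r]}$ denote $r$ coordinates of $u$.*

- **(a)** *$\mathbb E\exp(s\|u_{[r]}\|^2)\le(1-2s)^{-r/2}$ for $0\le s<1/2$.*
- **(b)** *If $r\le d-2$, the density of $u_{[r]}$ is at most $(2\pi)^{-r/2}$.*
- **(c)** *Consider a $1$-Lipschitz function, for the Euclidean metric, of finitely many independent copies of $u$ or of a standard Gaussian vector. It deviates from its mean by more than $s$ with probability at most $2e^{-cs^2}$.*
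- **(d)** *The law of $u$ conditioned on an event $A$ can be coupled with an unconditioned copy $u'$ so that $\mathbb E\|u-u'\|^2\le C\log(1/\mathbb P(A))$.*
- **(e)** *The matrix $U$ with independent columns $u_1,\dots,u_B$ satisfies $\mathbb E\|U\|_{\rm op}\le C(\sqrt B+\sqrt d)$.*
- **(f)** *Let a random vector $v$ lie in the span of $B$ independent copies of $u$, and put $r=\min\{B,d\}$. For every fixed unit vector $e$,*
$$\mathbb E\langle e,\hat v\rangle^2\le r/d,\qquad \mathbb E\exp\big(d\langle e,\hat v\rangle^2/(4r)\big)\le2.$$

*Proof.* A standard Gaussian vector is $\chi u$, where $\chi$ is independent of $u$ and $\mathbb E\chi^2=1$. Jensen's inequality gives (a).

The density in (b) is
$$\frac{\Gamma(d/2)}{\Gamma((d-r)/2)(\pi d)^{r/2}}\Big(1-\frac{\|x\|^2}d\Big)^{(d-r-2)/2}\qquad(\|x\|^2<d),$$
and the ratio of Gamma functions is at most $(d/2)^{r/2}$.

Parts (c) and (d) are standard consequences of the logarithmic Sobolev inequality (Ledoux, 2001; Otto and Villani, 2000). Part (e) follows from Vershynin (2018, Theorem 4.6.1).

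In (f), $|\langle e,\hat v\rangle|$ is at most the length of the projection of $e$ onto the span. This length is distributed as $\|u_{[r]}\|/\sqrt d$. Apply (a) with $s=1/(4r)$. ∎

**Lemma 2** (Dubins and Savage, 1965). *Let $Y_t$ be martingale differences with conditional variances $V_t$. For $a,b>0$,*
$$\mathbb P\Big(\exists t:\ \sum_{i\le t}Y_i\ge b+a\sum_{i\le t}V_i\Big)\le\frac1{1+ab}.$$

## B Proof of Proposition 1

**Parameters.** The product $\kappa R$ is an absolute constant times $\theta^{-3}\epsilon\,n\lambda J^{3/2}$. Hence $J$ is well defined for $L/\epsilon\ge C_\theta$, and $J+2\le\log_2(L/\epsilon)$. In particular, $k+2\le d$. Maximality of $J$ gives $n\lambda J^{3/2}\ge c_\theta L/\epsilon$. In both cases of (2.1), it follows that
$$\sqrt J/n\le C_\theta Q^{-1}\log^3(L/\epsilon).\tag{B.1}$$

The Lipschitz constants of $f$ and $h$ are at most
$$3\epsilon+\ell+\kappa R+(\lambda+1)H\le2\kappa R\le L/4.$$
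We have $f(0)=0$ and $f(x)\ge\epsilon\|x\|/(2\sqrt d)-L\delta/2$. Thus $f$ is coercive and $f_\delta(0)-f^\star\le3L\delta/4$. Moreover, $\ell\ge8\epsilon$ and
$$\|\nabla h(x)\|\ge\max\{\ell,\|\nabla P(z)\|\},\qquad\|\nabla P(z)\|=\kappa\min\{\|z\|,R\}.\tag{B.2}$$

**Part 1.** By (2.2) and $P\ge0$, the inequalities $F\ge2\epsilon s+\ell y-H$ and $2\epsilon s+\ell y\ge-h$ hold everywhere. So for $x'\in\mathbb B_{3\delta}(x)$,
$$F(x')\ge-h(x)-H-6\ell\delta\ge-h(x)-L\delta/8>-L\delta/2.$$
This gives the lower bound on $f(x)$. It also shows that $f=F+\epsilon\|\cdot\|/(2\sqrt d)$ on $\mathbb B_{3\delta}(x)$, where $\partial f/\partial s\ge3\epsilon/2$ almost everywhere. Every element of $\partial_{2\delta}f(x)$ therefore has first coordinate at least $3\epsilon/2$.

**Part 2.** Let $(u_s,u_y,u_z)$ be the first $k+2$ coordinates of $u$. We first claim that
$$\mathbb P\big(\operatorname{dist}(u_z,A_j)\le2/\lambda\big)\le8/n\qquad\text{for each }j.\tag{B.3}$$

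For orthants, let $N$ count the coordinates of $u_z$ with absolute value at most $2/k$. At most $2^N$ cells lie within distance $2/k$ of $u_z$. Summing over subsets of coordinates and using Lemma 1(b), we obtain
$$\mathbb E2^N\le\sum_{I\subseteq[k]}(2/k)^{|I|}\le e^2<8.$$
Sign changes permute the cells transitively, which proves (B.3).

For sectors, $A_j$ itself has probability $1/n$. By Lemma 1(b), the $2/n$-neighborhood of each of its two boundary lines has probability at most $2/n$. This again proves (B.3).

Call $u$ *good* if both of the following hold:

- $\|(u_s,u_y,u_z)\|\le\rho$;
- $\operatorname{dist}(u_z,A_j)>2/\lambda$ for every integer $j$ such that $[j-1,j]$ meets $[y-\rho,y+\rho]$.

By Lemma 1(a), the first condition fails with probability at most $2^{(k+2)/2}e^{-9J/4}\le1/n$. The second involves at most $2\rho+2$ indices. By (B.1) and (B.3), $u$ is good with the claimed probability.

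Let $u$ be good. We show that
$$|a_\Phi(x,u)|\le2\min\{\lambda\|z\|,1\}.\tag{B.4}$$
If $\|z\|\ge1/\lambda$, then (2.2) gives $|a_\Phi|\le1+\rho/n\le2$. If $\|z\|<1/\lambda$, then $\phi_j(z\pm u_z)=0$ for all the indices above. By (2.2), the functions $\Phi(\cdot,z\pm u_z)$ are then constant on $[y-\rho,y+\rho]$. Since $\Phi$ is even in $z$,
$$|a_\Phi(x,u)|=\tfrac12|\Phi(y,u_z+z)-\Phi(y,u_z-z)|\le\lambda\|z\|.$$
This proves (B.4).

Now write
$$a_f-\langle\nabla h,u\rangle=4\epsilon u_s+\frac{\epsilon}{2\sqrt d}\,a_{\|\cdot\|}+Ha_\Phi+\big(a_P-\langle\nabla P(z),u_z\rangle\big).$$
By (B.2), each of the four terms has absolute value at most $\theta\|\nabla h\|/4$:

- The first is at most $4\epsilon\rho=\theta\ell/4$.
- The second is at most $\epsilon/2\le\theta\ell/4$.
- By (B.4), the third is at most $2\lambda H\min\{\|z\|,R\}=\theta\|\nabla P\|/4$.
- The fourth vanishes if $\|z\|\le R/2$, because central differences of a quadratic are exact. Otherwise it is at most $\kappa\rho^2/2=\theta\kappa R/8\le\theta\|\nabla P\|/4$. ∎

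## C Proof of Proposition 2

Take $L=1$. Write $X_i=a(u_i)u_i$, $S=\sum_{i\le B}X_i$, $X=X_B$ and $S'=S-X$, so that $\hat g=\hat S$. Oddness gives $\mathbb Ea=0$ and $|a|\le\sqrt d$. Lemma 1(c) then gives $\mathbb Ea^2\le C$, and hence $m\le C$.

Let $\Lambda=C_0\log(Bd)$. We write $\mathfrak n$ for any quantity bounded by $(Bd)^Ce^{-c\Lambda}$, and we call an event *typical* if it fails with probability $\mathfrak n$. We choose $C_0$ so large that each of the finitely many such bounds below is at most $(Bd)^{-2}$. We then choose the constant in the hypothesis so that
$$\Lambda^3\le\varsigma\min\{d,Bm\}$$
for a sufficiently small absolute constant $\varsigma$. In particular, $B\ge\Lambda^3$ and $m\ge1/B$.

For a fixed unit vector $e$, the events
$$|a(u)|\le\sqrt\Lambda,\qquad|\langle e,u\rangle|\le\sqrt\Lambda,\qquad|\langle e,S'\rangle|\le Bm+\sqrt{B\Lambda}\tag{C.1}$$
are typical. The first two follow from Lemma 1(c). The third is Bernstein's inequality for the subexponential variables $\langle e,X_i\rangle$. All integrands below are polynomially bounded in $Bd$, so discarding an atypical event costs $\mathfrak n$. We bound the norm of a vector-valued expectation by testing it against a fixed unit vector.

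**Step 1: a truncation level.** Define $M(\tau)=B\tau^{-2}\,\mathbb E[a^2;|a|\le\tau]$. Then
$$M(\tau)\le4M(2\tau),\qquad B\,\mathbb P(\tau/2<|a|\le\tau)\le4M(\tau).$$
Consider the scales $2^jm$ for $j\ge0$. At most $\Lambda$ of them lie below $2\sqrt d$. Suppose that $M<\Lambda$ at every scale. Then $\mathbb P(|a|>m/2)\le4\Lambda^2/B$, and (C.1) gives
$$m=\mathbb E[a\langle\hat\mu,u\rangle]\le m/2+4\Lambda^3/B+\mathfrak n,$$
which is a contradiction.

Since $M(\tau)\to0$ as $\tau\to\infty$, there is a largest scale $\tau$ with $M(\tau)\ge\Lambda$. It satisfies
$$\Lambda\le M(\tau)\le4\Lambda,\qquad B\,\mathbb P(|a|>\tau)\le4\Lambda^2.\tag{C.2}$$
Call a sample *small* if $|a|\le\tau$, and *large* otherwise. By Chernoff's bound, the number $N$ of large samples is typically at most $24\Lambda^2$.

Put $t_1=1/(\tau\sqrt d)\le B$ and $\Sigma=\mathbb E[XX^\top;X\text{ small}]$. By (C.1) and (C.2),
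$$Bt_1^2\operatorname{tr}\Sigma=M(\tau)\ge\Lambda,\qquad Bt_1^2\|\Sigma\|_{\rm op}\le5\Lambda^2/d\le5\varsigma.\tag{C.3}$$

**Step 2: the sum is rarely short.** Let $G_t(v)=e^{-t^2\|v\|^2/2}$. We use characteristic functions, as in Esseen's concentration inequality, to prove that
$$\mathbb EG_{t_1}(S)\le\mathfrak n.\tag{C.4}$$

Let $X^*$ be an independent copy of $X$. Put $Y=t_1(X-X^*)$ if both samples are small, and $Y=0$ otherwise. Then $\|Y\|\le2$. Since $\|\mathbb E[X;X\text{ small}]\|^2\le\|\Sigma\|_{\rm op}$, (C.3) gives
$$B\,\mathbb E\|Y\|^2\ge2Bt_1^2\big(\tfrac12\operatorname{tr}\Sigma-\|\Sigma\|_{\rm op}\big)\ge\Lambda/2,\qquad B\,\|\mathbb EYY^\top\|_{\rm op}\le10\varsigma.$$
By the second bound and Minkowski's inequality, the function
$$Z(\zeta)=\big(B\,\mathbb E\sin^2(\langle\zeta,Y\rangle/2)\big)^{1/2}$$
is $1$-Lipschitz. For a standard Gaussian vector $\zeta$,
$$\mathbb EZ(\zeta)^2=\tfrac B2\,\mathbb E\big(1-e^{-\|Y\|^2/2}\big)\ge\tfrac B{10}\,\mathbb E\|Y\|^2\ge\Lambda/20.$$

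The characteristic function $\varphi$ of $X$ satisfies $B(1-|\varphi(t_1\zeta)|^2)\ge2Z(\zeta)^2$. By Lemma 1(c),
$$\mathbb EG_{t_1}(S)=\mathbb E\,\varphi(t_1\zeta)^B\le\mathbb Ee^{-Z(\zeta)^2}\le Ce^{-c\Lambda}.$$
This proves (C.4). In particular, the event $\|S\|\ge1/t_1$ is typical.

**Step 3: a leave-one-out identity.** This step follows the pattern of Stein's method. Fix $0<t\le t_1$ and put
$$V=\mathbb E[S\,G_t(S)],\qquad V'=\mathbb E[S'G_t(S')],\qquad W_t=\mathbb EG_{t/2}(S')+\mathbb EG_t(S).$$
Define the remainder $\mathcal R$ by
$$G_t(S)=G_t(S')-t^2\langle S',X\rangle G_t(S')\mathbf 1\{X\text{ small}\}+\mathcal R.$$

On the unit ball around any point $v$, the gradient and Hessian of $G_1$ have norm at most $CG_{1/2}(v)$. If $X$ is small, then $t\|X\|\le|a|/\tau\le1$, so Taylor's theorem gives
$$|G_t(S)-G_t(S')|\le C\frac{|a|}\tau G_{t/2}(S'),\qquad|\mathcal R|\le C\frac{a^2}{\tau^2}G_{t/2}(S').$$
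If $X$ is large, both quantities are at most $G_t(S)+G_t(S')$. By exchangeability,
$$B\,\mathbb E[G_t(S);X\text{ large}]=\mathbb E[NG_t(S)]\le24\Lambda^2W_t+\mathfrak n.$$
Using (C.2), the independence of $X$ and $S'$, and $B\ge\Lambda^3$, we obtain
$$B\,\mathbb E|\mathcal R|\le C\Lambda^2W_t+\mathfrak n,\qquad\mathbb E|G_t(S)-G_t(S')|\le C\sqrt{\Lambda/B}\,W_t+\mathfrak n.\tag{C.5}$$
The second bound implies
$$W_t\le3\,\mathbb EG_{t/2}(S')+\mathfrak n.\tag{C.6}$$
Since $V-V'=\mathbb E[XG_t(S)]+\mathbb E[S'(G_t(S)-G_t(S'))]$, (C.1) and (C.5) also give
$$\|V-V'\|\le CBm\,W_t+\mathfrak n.\tag{C.7}$$

Exchangeability and independence yield the exact identity
$$V=B\,\mathbb E[XG_t(S)]=B\mu\,\mathbb EG_t(S')-Bt^2\Sigma V'+B\,\mathbb E[X\mathcal R].$$
Let $E_t=\|V-B\mu\,\mathbb EG_t(S')\|$. By (C.1), (C.3) and (C.5),
$$E_t\le5\varsigma\|V'\|+C\Lambda^3W_t+\mathfrak n.$$
By (C.7), $\|V'\|\le E_t+CBm\,W_t+\mathfrak n$. Absorbing $E_t$ on the left gives
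$$E_t\le C\varsigma Bm\,W_t+\mathfrak n.\tag{C.8}$$

**Step 4: proof of Part 1.** We have
$$\hat S=\sqrt{2/\pi}\int_0^\infty S\,G_t(S)\,dt.$$
The contribution of $t>t_1$ has norm at most $G_{t_1}(S)$, so by (C.4) its expectation is at most $\mathfrak n$. Define
$$I=\int_0^{t_1}\mathbb EG_t(S')\,dt,\qquad\gamma=\sqrt{2/\pi}\,BI.$$
By (C.6), $\int_0^{t_1}W_t\,dt\le6I+\mathfrak n$. Integrating (C.8) therefore gives
$$\|\mathbb E\hat S-\gamma\mu\|\le C\varsigma\gamma m+\mathfrak n.$$

Put $D^2=B^2m^2+Bd\,\mathbb Ea^2$. Then $\mathbb E\|S'\|^2\le D^2$, and $M(\tau)\ge1$ gives $t_1\ge1/D$. By Jensen's inequality,
$$I\ge\int_0^{1/D}e^{-t^2D^2/2}\,dt\ge c/D.$$
Hence $\gamma\ge c\min\{1/m,\sqrt{B/d}\}$. In particular, $\gamma m\ge c/\sqrt{Bd}$, which dominates $\mathfrak n$. Part 1 follows for small $\varsigma$.

**Step 5: proof of Part 2.** Let $\bar a$ be $a$ rounded toward zero to a multiple of $B^{-2}d^{-1/2}$. The *label* of a sample records $\bar a$ and whether the sample is small. There are polynomially many labels, so a label typically has probability at least $e^{-\Lambda}$.

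Apply Lemma 1(d) conditionally on the label, independently for each sample. This gives uniform vectors $u_i'$ that are independent of the labels. For every label of probability at least $e^{-\Lambda}$,
$$\mathbb E\big[\|u_i-u_i'\|^2\mid\text{label}\big]\le C\Lambda.$$

The vector $S^0=\sum_i\bar a_iu_i'$ is rotation invariant. Let $w$ be its direction, drawn independently and uniformly if $S^0=0$. Then $w$ is uniform. Write $\|\bar a\|^2=\sum_i\bar a_i^2$. Given the labels, $\|S^0\|$ is $\|\bar a\|$-Lipschitz in $(u_i')$ and has second moment $d\|\bar a\|^2$. By Lemma 1(c), the event $\|S^0\|\ge\sqrt d\|\bar a\|/2$ is typical.

Decompose $S-S^0=T_0+T_1+T_2$. Here $T_0$ is the rounding error, and $T_1$ and $T_2$ sum $\bar a_i(u_i-u_i')$ over the small and the large samples, respectively. We have $\|T_0\|\le1/B$. By (C.1) and (C.2),
$$\|\mathbb ET_1\|\le Bm+4\Lambda^3+1/B+\mathfrak n\le2Bm,\qquad\mathbb E\|T_1-\mathbb ET_1\|^2\le C\Lambda^2\tau^2.$$
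On a typical event determined by the labels,
$$\mathbb E\big[\|T_2\|\mid\text{labels}\big]\le C\sqrt{\Lambda N}\,\|\bar a\|\le C\Lambda^{3/2}\|\bar a\|.$$

For $S\ne0$ we have $\|\hat S-w\|\le2\|S-S^0\|/\max\{\|S\|,\|S^0\|\}$. Use the denominator $\|S\|$ for $T_0+T_1$, and the denominator $\|S^0\|$ for $T_2$. This gives
$$\mathbb E\|\hat S-w\|\le CBm\,\mathbb E\big[\|S\|^{-1};\|S\|\ge1/t_1\big]+C\Lambda\tau t_1+C\Lambda^{3/2}/\sqrt d+\mathfrak n.$$
When $\|S\|\ge1/t_1$, we have $\|S\|^{-1}\le C\int_0^{t_1}G_t(S)\,dt$. The first term is therefore at most $CBm(6I+\mathfrak n)\le C\gamma m$. Since $\tau t_1=d^{-1/2}$, Part 2 follows. ∎

## D Proofs for Section 4

### D.1 Proof of Theorem 1

Condition on the past, suppose that $h(x_t)\le L\delta/4$, and drop the index $t$. Let $v=\nabla h(x)$.

Replace each value $a_f(x,u_i)$ that violates Proposition 1(2) by $\langle v,u_i\rangle$. Let $\tilde\Psi$ be the output of the rule on these modified data, with the same internal randomness. Then (R2) applies to $\tilde\Psi$. Moreover, $\tilde\Psi=\Psi$ outside an event of probability at most
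$$p_0=BC_\theta Q^{-1}\log^3(L/\epsilon)\in[\epsilon/L,1].$$

If $\mathbb Ee^{Z^2/K^2}\le2$ and $\mathbb P(A)\le p_0$, Jensen's inequality conditional on $A$ gives $\mathbb E[|Z|;A]\le Kp_0\sqrt{\log(2/p_0)}$. We apply this to both $\langle\hat v,\Psi\rangle$ and $\langle\hat v,\tilde\Psi\rangle$. For small $c_\theta$, we obtain
$$\mathbb E\langle\hat v,\Psi\rangle\ge1-2Kp_0\sqrt{\log(2L/\epsilon)}\ge\tfrac12.$$

The gradient of $P$ is $\kappa$-Lipschitz, and $\kappa k\le\kappa R\le L$. Hence
$$h(x-\eta\Psi)-h(x)\le\xi:=-\eta\langle v,\Psi\rangle+\frac{L\eta^2}{2k}\|\Psi_z\|^2.$$
By (R1), every one-dimensional marginal of $\Psi$ has second moment at most $K^2$ and fourth moment at most $2K^4$. Since $\eta LK^2\le\epsilon$, the last term of $\xi$ has mean at most $\eta\epsilon/2$ and second moment at most $\eta^2\epsilon^2/2$. Using $8\epsilon\le\|v\|\le L$, we get
$$\mathbb E\xi\le-\eta\|v\|/4,\qquad\mathbb E\xi^2\le3\eta^2K^2\|v\|^2\le3\epsilon\eta\|v\|.$$

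Set $\xi_t=0$ from the first time that $h(x_t)>L\delta/4$. Apply Lemma 2 to the centered variables $\xi_t$, with $a=1/(24\epsilon)$ and $b=L\delta/4$. Except with probability $96\epsilon/(L\sqrt d)$, every $t$ before that time satisfies
$$h(x_{t+1})<\frac{L\delta}4-\frac18\sum_{i\le t}\eta_i\|\nabla h(x_i)\|\le\frac{L\delta}4-\epsilon\sum_{i\le t}\eta_i.$$
On this event the iterates never leave $\{h\le L\delta/4\}$. Proposition 1(1) completes the proof. ∎

### D.2 Proof of Corollary 1

We verify Definition 1 for a small absolute constant $\theta\le1/24$. Let $v$ and $a=(a_i)$ be as in (R2), and put $\omega_i=\langle\hat v,u_i\rangle$. By Lemma 1(b), $\mathbb P(|\omega_i|\le s)\le s$.

**Normalized steps.** Let $r=\min\{B,d\}$ and $g=Ua/B$. Let $g'$ be any vector with $\|g'-g\|\le\theta^2\epsilon$ that lies in the span of the $u_i$ and at most $B$ further independent directions. Lemma 1(f) gives
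$$\mathbb E\langle e,\hat g'\rangle^2\le2r/d,\qquad\mathbb E\exp\big(d\langle e,\hat g'\rangle^2/(8r)\big)\le2\tag{D.1}$$
for every unit vector $e$. These two bounds hold for arbitrary data $a$.

For data as in (R2), we have $\big\|a/\|v\|-\omega\big\|\le\theta\sqrt B$. If $\|\omega\|\ge2\theta\sqrt B$, then
$$\langle\hat v,g\rangle\ge\frac{\|v\|\|\omega\|^2}{2B}\ge2\theta^2\epsilon,\qquad\|g\|\le\frac{3\|U\|_{\rm op}\|v\|\|\omega\|}{2B}.$$
In that case
$$\langle\hat v,\hat g'\rangle\ge\tfrac13\langle\hat v,\hat g\rangle\ge\frac{\|\omega\|}{9\|U\|_{\rm op}}.$$

If $\|\omega\|<s\sqrt B$, at least half of the $|\omega_i|$ are at most $\sqrt2s$. By Markov's inequality, this has probability at most $3s$. Together with Lemma 1(e), it follows that with probability at least $1/2$ we have both $\|\omega\|\ge\sqrt B/12$ and $\|U\|_{\rm op}\le C(\sqrt B+\sqrt d)$.

The inner product $\langle\hat v,\hat g'\rangle$ can be negative only when $\|\omega\|<2\theta\sqrt B$, which has probability at most $6\theta$. By Cauchy–Schwarz and (D.1), for small $\theta$,
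$$\mathbb E\langle\hat v,\hat g'\rangle\ge\big(c-\sqrt{12\theta}\big)\sqrt{r/d}\ge c_1\sqrt{r/d}=:\nu.$$
Thus $\hat g'/\nu$ satisfies (R1) and (R2) with the absolute constant $K=\sqrt8/c_1$. Taking $g'=g$, RS-NGF is this rule with stepsize $\nu\eta_t$. Theorem 1 proves part 1.

**Variance reduction.** We treat an epoch as one round, with the correction batches as internal randomness. Since $|a_f(x,u)-a_f(x',u)|\le L\|x-x'\|$, each correction has norm at most $L\eta\sqrt d$. Every estimator of the epoch is therefore within $qL\eta\sqrt d\le\theta^2\epsilon$ of the first one, whatever the initial data. Since $qb\le B$, each estimator is an admissible $g'$.

Conditions (R1) and (R2) are preserved by averaging, so the epoch is a $(B,K,\theta)$-rule with stepsize $q\nu\eta$. Theorem 1 applies to the first iterate of each epoch. The other iterates lie within $q\eta\le\delta$ of it, so they are not $(\delta,\epsilon)$-stationary and their values also tend to $+\infty$.

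**Clipping.** Here $B=1$. Let $\sigma=\min\{\tau,\|v\|\}\ge\epsilon$. The product $\operatorname{clip}_\tau(a)\,\omega$ is at least $3\sigma/16$ when $|\omega|\ge1/2$, which has probability at least $1/2$. It is negative only when $|\omega|\le\theta$, and then it is at least $-\theta\sigma$. Its mean is therefore at least $(3/32-\theta^2)\sigma\ge\epsilon/16$.

By Lemma 1(a), $\Psi=16\operatorname{clip}_\tau(a)u/\epsilon$ is a $(1,32\tau/\epsilon,\theta)$-rule. Apply Theorem 1 with stepsize $\epsilon\eta_t/16$. ∎

### D.3 Proof of Corollary 2

Choose $L$ so large that Corollary 1 applies, $B_*\ge B$ and $100\epsilon/L\le0.01$. By (2.2),
$$F\le2\epsilon s+\ell y+P(z)+H.$$
Hence $F<-L\delta/2$ on a ball of any prescribed radius whose center is far enough along the negative $y$-axis. Inside that ball, the subgradients of $f$ have norm less than $\epsilon$.

Translate $f$ and the starting point so that the interior of the ball contains the bounded set $\{\alpha<L\}$. The subgradient norms are then bounded by $\alpha$ everywhere, and Corollary 1(1) applies. ∎

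### D.4 Proof of Theorem 2

Condition on $x=x_t\in\mathcal L$. Put $\mu=\nabla f_\delta(x)$, and suppose that $m=\|\mu\|>\epsilon$. Write $L=L(x)$, $B=B(x)$, $\Lambda=\log(Bd)$ and $\eta=c_0(\epsilon/L)^{3/2}$.

The function $f$ is $L$-Lipschitz on $\mathbb B_{2\delta}(x)$, and $\eta\le\delta$. For this step we may therefore replace $f$ by a globally $L$-Lipschitz extension. By (4.1), Proposition 2 applies. Let $A=\eta\gamma m^2$. The lower bound on $\gamma$ and (4.1) give
$$A\ge c\,\eta\min\Big\{\epsilon,\frac{\epsilon^2}L\sqrt{\frac Bd}\Big\}\ge\frac c{c_0}\,\frac{L\eta^2\Lambda^{3/2}}{\sqrt d}.\tag{D.2}$$

**Expected descent.** On the unit ball define
$$\psi(v)=f_\delta(x-\eta v)-f_\delta(x)+\eta\langle\mu,v\rangle.$$
This function vanishes at $0$ and is $CL\eta^2$-Lipschitz.

Let $w$ be a uniform unit vector. For any $L$-Lipschitz $\phi$, the unbiasedness identity at radius $s$ reads $\mathbb E[\phi(x+sw)w]=(s/d)\nabla\phi_s(x)$, and this vector has norm at most $sL/d$. Apply it to $\phi=a_f(\cdot,u)$, with $u$ independent of $w$:
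$$\frac{d}{ds}\,\mathbb Ef_\delta(x+sw)=\mathbb E\big[a_f(x+sw,u)\langle u,w\rangle\big]\le\frac{sL}{\sqrt d}.$$
Integrating over $s\in[0,\eta]$ gives $\mathbb E\psi(w)\le L\eta^2/(2\sqrt d)$.

Let $\xi=f_\delta(x_{t+1})-f_\delta(x)=-\eta\langle\mu,\hat g\rangle+\psi(\hat g)$. The two parts of Proposition 2 yield
$$\mathbb E\xi\le-\frac A2+CL\eta^2\Big(\gamma m+\frac{\Lambda^{3/2}}{\sqrt d}\Big)\le-\frac A2+Cc_0A\le-\frac A4.$$
Here we used $L\eta\le c_0m$ and (D.2), and took $c_0$ small.

**Concentration.** By Lemma 1(f) and $|\psi|\le CL\eta^2$, the variable $\xi-\mathbb E\xi$ is subgaussian with variance proxy
$$C\big(\eta^2m^2\min\{1,B/d\}+L^2\eta^4\big)\le Cc_0\,\delta\epsilon A.$$
For the first term we used $\gamma\ge c\min\{1,\sqrt{B/d}\}/L$, which holds because $m\le L$. For the second we used (D.2) and $\delta=\sqrt d$. Hence, for small $c_0$,
$$\mathbb E\exp\Big(\frac{\xi+A/8}{\delta\epsilon}\Big)\le1.$$

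With $c_0$ now fixed, (D.2) gives $A\ge A_*:=c\,\delta\epsilon^3/(d\bar L^2)$. Stop the method at the first $t$ for which $x_t\notin\mathcal L$ or $\|\nabla f_\delta(x_t)\|\le\epsilon$. The stopped process
$$\exp\Big(\frac{f_\delta(x_t)-f_\delta(x_1)+(t-1)A_*/8}{\delta\epsilon}\Big)$$
is a nonnegative supermartingale. By Ville's inequality, with probability at least $1-e^{-\Delta/(\delta\epsilon)}$,
$$f_\delta(x_t)+(t-1)A_*/8<f^\star+2\Delta$$
up to and including the stopping time.

On this event the iterates do not leave $\mathcal L$ up to that time. Since $f_\delta\ge f^\star$, the stopping time is at most $1+16\Delta/A_*$. At that time, $\|\nabla f_\delta(x_t)\|\le\epsilon$. ∎
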